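\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\il}{\mathrm{iLOCO}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\title{Adaptive iLOCO Search: Refit Lower Bounds for Feature Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iLOCO metric scores an interaction by refitting a model with features left out. Scoring all groups of $s$ among $M$ features in this way takes order $M^s$ refits, and its authors suggest using adaptivity to concentrate on the strongest groups. We study how much adaptivity can achieve for population refits under squared error. Suppose the features are independent and the regression function has second moment at most one and a bounded fourth moment. Let $\theta$ be the largest $s$-way score and let $1\le k<s$. If each refit reports its error, then $O(M^k)$ refits find a group of score at least $\theta^{s/k}-\varepsilon$. For every sufficiently small constant $\theta$, no adaptive method guarantees more than $\theta^{s/k}$ until its budget reaches $M^{k+1}$, up to logarithms. This holds even when the errors are reported exactly. If each refit instead reports its predictions on a test sample of polynomial size, we prove the same bound with $\theta^{s/(2k)}$ for $2k<s$, and we attain it whenever $k$ divides $s$. Finding a nearly best group therefore costs $M^s$ refits in the first model and $M^{\lceil s/2\rceil}$ in the second, up to logarithms. For arbitrarily dependent features, order $M^s$ refits are necessary in both.
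\end{abstract}

\section{Introduction}

A scientist who studies feature interactions seldom knows in advance which group of features to examine. Before an interaction can be tested it has to be found, and the candidates are numerous. Ten thousand genetic markers already form about fifty million pairs and more than $10^{11}$ triples.

Little, Zheng and Allen \cite{iloco} introduced the interaction Leave-One-Covariate-Out (iLOCO) metric and confidence intervals for it. The score of a group is an alternating sum of the errors of models refitted without parts of that group. Applied to every group of size $s$, their data-splitting procedure fits order $M^s$ models. Their minipatch procedure is cheaper, but it targets the score of a minipatch ensemble. They close by naming large $M$ as a main obstacle and by proposing adaptive strategies that spend effort only on the important interactions.

We ask how strong an interaction such a strategy can be sure to find with a given number of refits. To isolate the cost of search, we let every refit return the best possible predictor. For independent features, the answer is a staircase. When refits report their errors, the guarantee available with $M^k$ refits cannot be improved until the budget grows by almost a further factor of $M$.

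\subsection{Related Works}

iLOCO builds on LOCO \cite{lei} and its minipatch version \cite{gan}. Adaptive minipatch sampling has since been developed for individual features \cite{cheng,liuzheng}. For pairs, the method of \cite{gao} needs only two fits, although its number of prediction calls grows with the number of pairs.

With independent features, the population iLOCO score is the superset importance of \cite{hooker,liuowen}. Saltelli \cite{saltelli} estimates the total indices of all pairs from $M+2$ function evaluations per replicate. Owen \cite[Theorem 4]{owen} gives a bilinear estimator of superset importance that splits a group into two parts. The fact that $O(M^{\lceil s/2\rceil})$ sets of predictions suffice for all $s$-way scores is essentially theirs, and we use Owen's identity in a form suited to refits. Those papers do not treat smaller budgets or lower bounds for adaptive methods.

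The closest lower bounds we know are those of Uribarri and Matakos \cite{uribarri}. They count the evaluations needed to compute Shapley interaction indices with zero error, and their bounds do not apply to approximation. Sparse polynomials can be learned with few adaptive queries \cite{erginbas}, but we assume no sparsity. Our problem can also be read as a search for a frequent itemset \cite{agrawal}, where \cite{liberty} bound the size of a sketch rather than the number of queries. We are not aware of an earlier matching trade-off between the number of refits and the strength of the interaction found.

\subsection{Contributions}

Our main result, Theorem \ref{thm:lower}, is a lower bound for every adaptive, randomized search. It holds at constant accuracy and with answers given to infinite precision. For independent features we then give two algorithms. The first uses errors and matches the bound for every order $s$ and budget exponent $k<s$ (Theorem \ref{thm:error}). The second uses predictions and matches it when $k$ divides $s$ (Theorem \ref{thm:pred}). Both comparisons concern small values of the top score. A short example shows that these savings disappear for general dependent features (Proposition \ref{prop:dep}). All proofs are in the appendix.

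\section{iLOCO Search}

\subsection{Review: iLOCO Metric}

Let $Y=f(X)+\xi$, where $X$ has $M$ features. The noise $\xi$ is independent of $X$ and has a fixed law with mean zero and finite variance. For $T\subseteq[M]$, the population refit without $T$ is $f^{-T}(X)=\E[Y\mid X_{-T}]$. Following \cite{iloco}, define
\[
\Delta_T=\E(Y-f^{-T}(X))^2-\E(Y-f(X))^2,\qquad
\il_S=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|+1}\Delta_T .
\]

\begin{assump}\label{as:main}
The features are independent, $\E f(X)^2\le1$, and $\E f(X)^4\le4$.
\end{assump}

The first moment bound fixes the scale. Any constant larger than $4$ would serve in the second. Write $f=\sum_{u\subseteq[M]}g_u$ for the functional ANOVA decomposition, and put $\sigma_u^2=\E g_u(X_u)^2$. For independent features, Propositions 2 and 3 of \cite{iloco} give
\begin{equation}\label{eq:anova}
f^{-T}=\sum_{u\cap T=\emptyset}g_u,\qquad \il_S=\sum_{u\supseteq S}\sigma_u^2\quad(S\neq\emptyset).
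\end{equation}

\subsection{Search Methods}

Fix $s\ge2$. A search method returns a set $\hat S$ of $s$ features, whose score we compare with
\[
\theta=\max_{|S|=s}\il_S .
\]
The method may be randomized and may use unlimited computation. It chooses each query after seeing all earlier answers. We consider two types of method, according to the queries they make.

\begin{definition}
An \emph{error query} names a set $T\subseteq[M]$ and returns the exact value of $\E(Y-f^{-T}(X))^2$.
\end{definition}

\begin{definition}
Given an i.i.d.\ test sample $(X^{(i)},Y^{(i)})_{i=1}^N$, which the method sees, a \emph{prediction query} names a set $T\subseteq[M]$ and a point $x$. It returns the exact values of $f^{-T}$ at $x$ and at all $N$ test inputs.
\end{definition}

Either query costs one refit. Methods that use error queries have no test sample, and for them we set $N=1$ in all formulas.

Error queries describe the population form of iLOCO-Split. Prediction queries also allow fitted models to be combined before a loss is computed. A population minipatch on the features $F$ is the query $T=[M]\setminus F$, so every adaptive rule for choosing and aggregating such minipatches is covered. The free choice of $x$ covers evaluations at permuted or synthetic inputs, at one query each.

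\section{Limits of iLOCO Search}

\subsection{Lower Bound for Adaptive Search}

\begin{theorem}[Limit of Adaptive Search]\label{thm:lower}
Fix integers $s\ge2$ and $k\ge0$, and fix $0<p\le1/s$. Let $r=k$ for error queries and $r=2k$ for prediction queries, and suppose $r<s$. As $M\to\infty$, consider any sequence of methods making at most $B\ge1$ queries, where
\begin{equation}\label{eq:budget}
B\log^{4k+4}(MN)=o(M^{k+1}).
\end{equation}
Then there are regression functions satisfying Assumption \ref{as:main}, with $X$ uniform on $[0,1]^M$, for which
\[
\theta\to p^{r}\qquad\text{and}\qquad \il_{\hat S}\to p^{s}\ \text{ in probability.}
\]
\end{theorem}

For $k\ge1$, the top score can thus approach any constant in $(0,s^{-r}]$ while the method finds only $\theta^{s/r}+o(1)$. For $k=0$, the theorem says that substantially fewer than $M$ refits guarantee nothing.

The construction reads the variances $\sigma_u^2$ as the law of a random set $U$, so that $\il_S=\bbP(S\subseteq U)$. Each feature enters $U$ with probability $p$. These events are independent except within one hidden group, where they are only $r$-wise independent and occur together with probability $p^r$. The extremal behavior of such laws is studied in \cite{peled}, and hiding a random set is a standard device for value-query bounds \cite{feige}.

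This construction alone does not prove the theorem. For $s=2$ and $r=1$, the second moment of $f^{-T}$ is $(1-p)^{|T|-1}$ if $T$ contains the hidden pair and $(1-p)^{|T|}$ otherwise. Exact answers distinguish the two cases however large $T$ is, so $O(\log M)$ group tests locate the pair. We therefore add to $f$ a random component that is too small to affect the scores. We show that it nevertheless masks these tiny differences, jointly across all adaptive queries. A covering argument then limits what can be learned from the roughly $B^2$ correlations between predictions.

\subsection{iLOCO Search via Errors}

The matching algorithm grows groups one feature at a time. If a partial group has only a few strong extensions, it can follow them all. If it has many, then convexity forces several of them to be strong together, and that combination is already a good answer. Algorithm \ref{alg:error} uses both possibilities.

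\begin{theorem}[Guarantee of Error Search]\label{thm:error}
Suppose Assumption \ref{as:main} holds, $1\le k\le s$ and $0<\varepsilon<1$. Algorithm \ref{alg:error} makes at most $C_{s,\varepsilon}M^k$ error queries and returns a set with
\[
\il_{\hat S}\ge\theta^{s/k}-\varepsilon .
\]
\end{theorem}

For pairs, a linear number of refits finds score $\theta^2-\varepsilon$. When $\theta\le1/2$, exceeding $\theta^2$ by any fixed amount requires a nearly quadratic number in the worst case.

\subsection{iLOCO Search via Predictions}

Let $\partial_Af=\sum_{T\subseteq A}(-1)^{|T|}f^{-T}$. By \eqref{eq:anova} this equals $\sum_{u\supseteq A}g_u$. Orthogonality then gives the refit form of Owen's identity:
\begin{equation}\label{eq:bilinear}
\il_{A\cup A'}=\E[\partial_Af(X)\,\partial_{A'}f(X)]\qquad(A\cup A'\ne\emptyset).
\end{equation}
Refits that leave out at most $k$ features thus reveal all scores of order at most $2k$. Algorithm \ref{alg:pred} uses those scores to choose one further round of refits.

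\begin{theorem}[Guarantee of Prediction Search]\label{thm:pred}
Suppose Assumption \ref{as:main} holds, $1\le k<s$, $\varepsilon,\alpha\in(0,1)$ and $N\ge C_{s,\varepsilon}\log(M/\alpha)$. Algorithm \ref{alg:pred} makes at most $C_{s,\varepsilon}M^k$ prediction queries in two rounds. With probability at least $1-\alpha$,
\[
\il_{\hat S}\ge\theta^{\lceil s/k\rceil/2}-\varepsilon .
\]
\end{theorem}

The exponent is $1$ when $2k\ge s$. When $2k<s$ and $k$ divides $s$, it equals the exponent $s/(2k)$ of Theorem \ref{thm:lower}. This includes a linear budget for every $s$. Table \ref{tab:six} shows both staircases for $s=6$.

\begin{table}[ht]
\centering
\caption{Best guaranteed score for $s=6$ and constant $\theta\le6^{-5}$ under Assumption \ref{as:main}. Each entry is attained up to $\varepsilon$ with $O(M^k)$ refits and cannot be improved under \eqref{eq:budget}.}
\label{tab:six}
\medskip
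\begin{tabular}{lcccccc}
\toprule
Budget & $M$ & $M^2$ & $M^3$ & $M^4$ & $M^5$ & $M^6$\\
\midrule
Error queries & $\theta^6$ & $\theta^3$ & $\theta^2$ & $\theta^{3/2}$ & $\theta^{6/5}$ & $\theta$\\
Prediction queries & $\theta^3$ & $\theta^{3/2}$ & $\theta$ & $\theta$ & $\theta$ & $\theta$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Cost of a Nearly Best Interaction]\label{cor:best}
Fix $0<\varepsilon<s^{-s}$. Consider methods that achieve $\il_{\hat S}\ge\theta-\varepsilon$ with probability at least $2/3$ whenever Assumption \ref{as:main} holds. Up to powers of $\log M$, the least number of error queries is $M^s$. If $C_{s,\varepsilon}\log(3M)\le N\le M^{O(1)}$, the least number of prediction queries is $M^{\lceil s/2\rceil}$, again up to powers of $\log M$.
\end{corollary}

\subsection{iLOCO Search for Dependent Features}

The iLOCO metric is defined without independence, so one may hope for savings that hold for every distribution. The next example rules them out. It is in the spirit of the impossibility of nonexhaustive subset selection \cite{cover}, and it uses the secret-sharing scheme of \cite{benaloh}.

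\begin{prop}\label{prop:dep}
Let $M\ge s+2$, $N\ge1$ and $\varepsilon>0$. Suppose a method sees $N$ samples and makes at most $B$ adaptive refits. For each one it receives both the exact error and a complete version of the function $f^{-T}$. There is a distribution with $Y\in\{-1,1\}$ under which any $M-s-1$ features are independent, one $s$-set $S$ outscores every other by exactly $1$, and
\[
\bbP(\hat S=S)\le (B+1)\Big/\binom Ms+\varepsilon .
\]
\end{prop}

\section{Discussion}

For independent features, adaptivity offers a definite exchange: fewer refits in return for a higher power of $\theta$. When a nearly best interaction is required, it saves at most logarithmic factors over the nonadaptive designs in either model. The reduction from $M^s$ to $M^{\lceil s/2\rceil}$ comes from combining predictions.

Some questions remain. For prediction queries with $2k<s$ and $k\nmid s$, we only place the optimal exponent between $s/(2k)$ and $\lceil s/k\rceil/2$. The first such case is $s=5$, $k=2$. We have not determined the logarithmic factors or the trade-off for $\theta>s^{-r}$.

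The lower bound concerns model-agnostic guarantees, and its hard functions place their variance on terms of high order. Some such feature is unavoidable. If all terms have order at most $m$, then $\sum_j\Delta_{\{j\}}\le m$. Since $\il_S\le\Delta_{\{j\}}$ for $j\in S$, one pass of LOCO then leaves at most $m/\varepsilon$ features to examine. Improving on Theorem \ref{thm:lower} therefore requires a structural assumption of this kind, or access to the inside of the fitted model.

\begin{thebibliography}{99}\small
\bibitem{agrawal} R. Agrawal and R. Srikant. Fast algorithms for mining association rules. \emph{VLDB}, 1994.
\bibitem{aspnes} J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. \emph{Combinatorica} 14, 1994.
\bibitem{awerbuch} B. Awerbuch. Complexity of network synchronization. \emph{J. ACM} 32, 1985.
\bibitem{benaloh} J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. \emph{CRYPTO}, 1988.
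\bibitem{cheng} Y. Cheng and L. Zheng. LOCO-AdaMP: Built-in LOCO inference for adaptive minipatch ensembles with enhanced prediction. arXiv:2609.36396, 2026.
\bibitem{cover} T. Cover and J. Van Campenhout. On the possible orderings in the measurement selection problem. \emph{IEEE Trans. Syst. Man Cybern.} 7, 1977.
\bibitem{erdos} P. Erd\H{o}s and R. Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.} 35, 1960.
\bibitem{erginbas} Y. E. Erginbas, J. S. Kang, E. Polito and K. Ramchandran. Adaptive sparse M\"obius transforms for learning polynomials. arXiv:2602.06246, 2026.
\bibitem{feige} U. Feige, V. Mirrokni and J. Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{gan} L. Gan, L. Zheng and G. I. Allen. LOCO feature importance inference without data splitting via minipatch ensembles. arXiv:2206.02088.
\bibitem{gao} J. Gao and S. Sun. Beyond interaction scores: Selecting feature interactions via independent replication. arXiv:2611.13765, 2026.
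\bibitem{hooker} G. Hooker. Discovering additive structure in black box functions. \emph{KDD}, 2004.
\bibitem{kst} T. K\H{o}v\'ari, V. T. S\'os and P. Tur\'an. On a problem of K. Zarankiewicz. \emph{Colloq. Math.} 3, 1954.
\bibitem{lei} J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani and L. Wasserman. Distribution-free predictive inference for regression. \emph{JASA} 113, 2018.
\bibitem{liberty} E. Liberty, M. Mitzenmacher, J. Thaler and J. Ullman. Space lower bounds for itemset frequency sketches. arXiv:1407.3740.
\bibitem{iloco} C. O. Little, L. Zheng and G. I. Allen. iLOCO: Distribution-free inference for feature interactions. arXiv:2502.06661, 2025.
\bibitem{liuowen} R. Liu and A. B. Owen. Estimating mean dimensionality of analysis of variance decompositions. \emph{JASA} 101, 2006.
\bibitem{liuzheng} X. Liu and L. Zheng. Model-agnostic feature selection via LOCO-guided adaptive minipatch sampling. arXiv:2609.24126, 2026.
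\bibitem{owen} A. B. Owen. Variance components and generalized Sobol' indices. arXiv:1205.1774, 2012.
\bibitem{peled} R. Peled, A. Yadin and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures Algorithms} 38, 2011.
\bibitem{saltelli} A. Saltelli. Making best use of model evaluations to compute sensitivity indices. \emph{Comput. Phys. Commun.} 145, 2002.
\bibitem{uribarri} G. Uribarri and A. Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.
\end{thebibliography}

\appendix

\section{Search Algorithms}

Write $w(R)=\il_R$ for $R\ne\emptyset$, and $w(\emptyset)=1$. Both algorithms use $n=\lceil2s^2/\varepsilon\rceil$ and assume $M\ge s(n+1)$. For smaller $M$ they score every $s$-set, at constant cost.

\begin{algorithm}[H]
\caption{iLOCO Search via Errors}\label{alg:error}
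Call $\textsc{Visit}(\emptyset,k-1)$, where $\textsc{Visit}(A,c)$ does the following.
\begin{enumerate}
\item If $|A|=s$, record $A$ as a candidate and return.
\item Compute $w(A\cup\{j\})$ for every $j\notin A$. Let $H_A$ consist of $n$ features with the largest values, breaking ties by index.
\item Record as a candidate every $s$-set $R$ with $A\subseteq R\subseteq A\cup H_A$.
\item Call $\textsc{Visit}(A\cup\{j\},c)$ for each $j\in H_A$.
\item If $c\ge1$, call $\textsc{Visit}(A\cup\{j\},c-1)$ for each $j\notin A\cup H_A$.
\end{enumerate}
\textbf{Output:} a candidate with the largest score.
\end{algorithm}

Let $\hat w(A,A')$ be the median-of-means estimate of \eqref{eq:bilinear} on the test sample, as specified in Appendix \ref{app:upper}. It is available once all subsets of $A$ and of $A'$ have been queried.

\begin{algorithm}[H]
\caption{iLOCO Search via Predictions}\label{alg:pred}
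\begin{enumerate}
\item Query every $T$ with $|T|\le k$.
\item For each $A$ with $|A|\in\{0,k\}$, choose $k$-sets $P_1,\dots,P_n$ in turn. The set $P_i$ maximizes $\hat w(A,P)$ among $k$-sets $P$ disjoint from $A,P_1,\dots,P_{i-1}$. Put $H_A=P_1\cup\dots\cup P_n$.
\item For each such $A$, query every $T\subseteq A\cup H_A$ with $|T|\le s$.
\item Call an $s$-set $R$ a candidate if $|R\setminus(A\cup H_A)|\le k$ for some such $A$. Estimate its score by $\hat w\big(R\cap(A\cup H_A),\,R\setminus(A\cup H_A)\big)$ for one such $A$.
\end{enumerate}
\textbf{Output:} a candidate with the largest estimate.
\end{algorithm}

\section{Theory for the Lower Bound}

Here $M\to\infty$, and $C$ denotes constants depending only on $s,k,p$. Put
\begin{gather*}
\ell=\log(MN),\qquad Q=(B+1)(N+1),\qquad K=2Q,\qquad d=(\lceil\log_2M\rceil+1)\lceil6\log Q\rceil,\\
\rho=MK,\qquad \eta=(MK)^{-d},\qquad \lambda=\eta^2(2M+1)^{-2d}/Q .
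\end{gather*}
Condition \eqref{eq:budget} gives $\ell^4=o(M)$ and $\log Q\le C\ell$. Hence $d\le C\ell^2$ and $\log(Q\rho/\lambda)\le C\ell^3$. We may therefore choose an integer $L\le C\ell^3$ such that
\begin{equation}\label{eq:delta}
\delta:=2(1-p)^{L-s}\quad\text{satisfies}\quad Q^2\rho^2\delta/\lambda^2\to0 .
\end{equation}

\subsection{Three Lemmas}

Under $\mu_0$, each feature belongs to the random set $U$ independently with probability $p$.

\begin{lemma}[Hidden group]\label{lem:plant}
For each $s$-set $S$ there is a law $\mu_S$ for $U$ such that
\begin{equation}\label{eq:marg}
\mu_S(R\subseteq U)=p^{|R\setminus S|+\min(|R\cap S|,\,r)}\ \text{ for all }R,\qquad \max_u\mu_S(u)\le(1-p)^{M-s}.
\end{equation}
Let $\Psi_\mu(z)=\E_\mu\prod_{j\in U}z_j$, where each $z_j\in[-1,0]\cup\{1\}$, and let $D=\{j:z_j\ne1\}$. If $|D\cap S|\le r$ or $|D|>L$, then $|\Psi_{\mu_S}(z)-\Psi_{\mu_0}(z)|\le\delta$.
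\end{lemma}

\begin{proof}
Let $b_i=\max(p^i-p^r,0)$, so that $b_{i+1}\le pb_i$. For $A\subseteq S$ define
\[
\nu(A)=p^r\,\ind(A=S)+\sum_{i=0}^{s-|A|}(-1)^i\binom{s-|A|}{i}b_{|A|+i}.
\]
Since $sp\le1$, the terms of the alternating sum do not increase in absolute value. Thus $\nu(A)\ge0$. M\"obius inversion gives $\sum_{R\subseteq A\subseteq S}\nu(A)=p^r+b_{|R|}=p^{\min(|R|,r)}$ for $R\subseteq S$. Taking $R=\emptyset$ shows that $\nu$ is a probability law. Draw $U\cap S$ from $\nu$, and include each other feature independently with probability $p\le1/2$. This gives \eqref{eq:marg}.

If $|D\cap S|\le r$, then \eqref{eq:marg} shows that $U\cap D$ has the same law under $\mu_S$ and $\mu_0$, so the two values of $\Psi$ agree. In general, each $j\in D\setminus S$ contributes a factor $1-p+pz_j\in[0,1-p]$ to both. Each is therefore at most $(1-p)^{|D|-s}$ in absolute value.
\end{proof}

The next lemma is the probabilistic polynomial for OR \cite{aspnes}, together with a bound on its coefficients. Write $y^u=\prod_{j\in u}y_j$.

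\begin{lemma}[Interpolation]\label{lem:interp}
Given at most $Q$ nonzero vectors in $\{0,1\}^M$, there is a polynomial $P(y)=\sum_{|u|\le d}a_uy^u$ that vanishes on all of them and satisfies $P(0)=1$ and $\sum_u|a_u|2^{|u|}\le(2M+1)^d$.
\end{lemma}

\begin{proof}
For each $l=0,\dots,\lceil\log_2M\rceil$, draw $\lceil6\log Q\rceil$ independent subsets of $[M]$, including each index independently with probability $\pi_l=2^{-l-1}$. Call the resulting sets $R_1,\dots,R_d$.

A vector with $v\ge1$ ones has $v\pi_l\in(1/4,1/2]$ for some $l$. A set drawn at that level meets its support exactly once with probability at least $v\pi_l(1-v\pi_l)>1/6$. The probability that no set does so is at most $(5/6)^{6\log Q}<1/Q$. Hence, for some choice of sets, $\prod_{i\le d}(1-\sum_{j\in R_i}y_j)$ vanishes on every given vector. Expand this product and replace each positive power of $y_j$ by $y_j$. The weighted sum of coefficients is at most $\prod_i(1+2|R_i|)$.
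\end{proof}

\begin{lemma}[Adaptive Gaussian comparison]\label{lem:gauss}
Let $\bbP_0,\bbP_1$ be Gaussian laws for a finite family $(W_q)$. Suppose that, under both, any $Q$ or fewer distinct coordinates have covariance matrix $\succeq\lambda I$. A deterministic algorithm adaptively reads at most $Q$ coordinates. Let $\cE$ be an event determined by its transcript. Suppose that, on $\cE$, the coordinates read satisfy $|W_q-\E_0W_q|\le\rho$, and their means and covariances under the two laws differ entrywise by at most $\delta\le1$. Then
\[
\bbP_1(\cE)\ge\exp(-3Q^2\rho^2\delta/\lambda^2)\,\bbP_0(\cE).
\]
\end{lemma}

\begin{proof}
We may assume that no coordinate is read twice. Fix a sequence $q_1,\dots,q_m$. The event that exactly this sequence is read and $\cE$ occurs has the form $\{(W_{q_1},\dots,W_{q_m})\in A\}$, where $A$ does not depend on the law. It suffices to compare the two densities at each $y\in A$ and then sum over sequences.

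Let $m_0,m_1$ and $\Sigma_0,\Sigma_1$ be the two mean vectors and covariance matrices. Then $\|\Sigma_1-\Sigma_0\|_{\rm op}\le Q\delta$. By Weyl's inequality, the log determinants differ by at most $Q^2\delta/\lambda$. Replacing $\Sigma_0^{-1}$ by $\Sigma_1^{-1}$ in $(y-m_0)^\top\Sigma_0^{-1}(y-m_0)$ changes it by at most $Q\rho^2\cdot Q\delta/\lambda^2$. Replacing $m_0$ by $m_1$ then changes it by at most
\[
\lambda^{-1}\|m_1-m_0\|_2\,\|2y-m_0-m_1\|_2\le3Q\rho\delta/\lambda .
\]
The log densities differ by at most half the sum of these three bounds.
\end{proof}

\subsection{Reduction to Three Properties}

For each type of query we construct a finite Gaussian family $W$ that encodes the answers. It has law $\bbP_S$ when built from $\mu_S$, and law $\bbP_0$ when built from $\mu_0$. It is independent of the test inputs, the noise and the method's own randomness. Given those, the method is a deterministic algorithm that reads at most $Q$ coordinates of $W$. On answers that no admissible $f$ could produce, we extend the method arbitrarily within its budget.

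We will verify the following properties, uniformly in $S$.
\begin{itemize}
\item[(a)] With $\bbP_S$-probability $1-o(1)$, the family $W$ comes from a function $f$ that satisfies Assumption \ref{as:main} and has $\max_{|R|=s}|\il_R-\mu_S(R\subseteq U)|\le C/M$.
\item[(b)] Under each law, any $Q$ or fewer distinct coordinates have covariance $\succeq\lambda I$. With $\bbP_0$-probability $1-o(1)$, every coordinate is within $\rho$ of its mean.
\item[(c)] With $\bbP_0$-probability $1-o(1)$, the run determines a family $\cG$ of at most $5B$ sets, each of size at most $C\ell^4$, with the following property. If $|G\cap S|\le k$ for all $G\in\cG$, then the means and covariances of the coordinates read differ by at most $\delta$ between $\bbP_S$ and $\bbP_0$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:lower} from (a)--(c)]
Let $\cE_S$ be the event that $\hat S\cap S=\emptyset$ and the coordinates read satisfy the two conditions of Lemma \ref{lem:gauss} with $\bbP_1=\bbP_S$. Draw $S$ uniformly and independently of a run under $\bbP_0$. A fixed set $G$ contains more than $k$ elements of $S$ with probability at most $2^s(|G|/M)^{k+1}$. By (b), (c) and \eqref{eq:budget},
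\[
\binom Ms^{-1}\sum_S\bbP_0(\cE_S)\ \ge\ 1-5B\,2^s\Big(\frac{C\ell^4}{M}\Big)^{k+1}-\frac{s^2}{M}-o(1)\ =\ 1-o(1).
\]
Choose $S$ with $\bbP_0(\cE_S)=1-o(1)$. Apply Lemma \ref{lem:gauss} conditionally on all randomness other than $W$. By \eqref{eq:delta}, we obtain $\bbP_S(\hat S\cap S=\emptyset)=1-o(1)$.

By (a), there is then a fixed $f$ with the properties listed in (a) on which the method misses $S$ entirely with probability $1-o(1)$. Among $s$-sets, the value in \eqref{eq:marg} has maximum $p^r$, attained at $S$. It equals $p^s$ at every $s$-set disjoint from $S$. Both limits follow.
\end{proof}

\subsection{Construction for Error Queries}

For $\mu=\mu_0$ or $\mu_S$, take independent standard normal variables $\gamma_u$ and set
\[
v_u=(1-1/M)\,\mu(u)+\eta\,(M+\gamma_u)\,\ind(|u|\le d),\qquad W_T=\sum_{u\cap T=\emptyset}v_u .
\]
If $f$ has $\sigma_u^2=v_u$, the answer to query $T$ is $\E\xi^2+W_\emptyset-W_T$. The method thus reads at most $B+1\le Q$ coordinates.

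\paragraph{Property (a).}
At most $(M+1)^d=e^{o(M)}$ sets have size at most $d$. With probability $1-o(1)$, all of them have $|\gamma_u|\le M$. On this event the terms $\eta(M+\gamma_u)$ are nonnegative. Since $K\ge8$ and $d\ge2\log_2M$, their sum is at most
\begin{equation}\label{eq:floor}
2M\eta(M+1)^d\le2M\,4^{-d}\le1/M .
\end{equation}
Hence $v_u\ge0$ and $\sum_uv_u\le1$. Let
\[
f(x)=\sum_u\pm\sqrt{v_u}\,\prod_{j\in u}\mathrm{sign}(x_j-1/2).
\]
Averaged over independent uniform signs, $\E f(X)^4$ is at most $3(\sum_uv_u)^2\le3$. Some choice of signs therefore satisfies Assumption \ref{as:main}. The bound on the scores follows from \eqref{eq:anova} and \eqref{eq:floor}.

\paragraph{Property (b).}
The deviation bound also follows from \eqref{eq:floor}. For the covariance, take distinct sets $T_1,\dots,T_m$ with $m\le Q$ and a unit vector $c\in\mathbb R^m$. Relabel so that $c_1^2\ge1/Q$. Let $z_i\in\{0,1\}^M$ indicate the complement of $T_i$.

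Apply Lemma \ref{lem:interp} to the vectors that mark where $z_i$ differs from $z_1$, for $i\ge2$. Substitute $1-y_j$ for $y_j$ wherever $z_1$ has a one. This gives a polynomial $\sum_{|u|\le d}a'_uy^u$ that equals $1$ at $z_1$, vanishes at the other $z_i$, and has $\sum_u|a'_u|\le(2M+1)^d$. Put $\beta_u=\sum_ic_iz_i^u$. Then $c_1=\sum_{|u|\le d}a'_u\beta_u$, and so
\[
\Var\Big(\sum_ic_iW_{T_i}\Big)=\eta^2\sum_{|u|\le d}\beta_u^2\ \ge\ \eta^2c_1^2(2M+1)^{-2d}\ \ge\ \lambda .
\]

\paragraph{Property (c).}
The covariances do not depend on $\mu$. The mean of $W_T$ depends on $\mu$ only through $(1-1/M)\Psi_\mu(z)$, where $z$ indicates the complement of $T$. Let $\cG$ consist of the queried sets of size at most $L$. Since $r=k$, Lemma \ref{lem:plant} with $D=T$ gives (c).

\subsection{Construction for Prediction Queries}

Divide $[0,1]$ into $K$ equal intervals and identify each feature with the index of its interval. All functions below are defined on $[K]^M$, with norms taken under the uniform law.

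Let $\mathcal H_u$ be the space of functions of $x_u$ that average to zero in each coordinate of $u$. Its dimension is $n_u=(K-1)^{|u|}$. Take independent standard Gaussian vectors $Z_u,Z'_u$ in $\mathcal H_u$, and set
\[
g=\sum_u\sqrt{\mu(u)/n_u}\;Z_u,\qquad h=\sum_{|u|\le d}Z'_u,\qquad f=\sqrt{1-1/M}\;g+\eta h .
\]
For $q\in([K]\cup\{*\})^M$, the value of a function at $q$ means its average over the starred coordinates. Put $W_q=f(q)$. Then $f^{-T}(x)$ is $W_q$, where $q$ is $x$ with the coordinates in $T$ starred. Counting the test labels, the method reads at most $B(N+1)+N\le Q$ coordinates.

Define $\kappa(a,b)=0$ if $a$ or $b$ is a star. For $a,b\in[K]$, define $\kappa(a,b)=(K\,\ind(a=b)-1)/(K-1)$. The mean-zero functions on $[K]$ have reproducing kernel $K\,\ind(a=b)-1$. Taking tensor products gives
\begin{equation}\label{eq:cov}
\mathrm{Cov}(g(q),g(q'))=\Psi_\mu(z),\qquad z_j=\kappa(q_j,q'_j).
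\end{equation}
The set on which $z_j\ne1$ is $D(q,q')=\{j:q_j\ne q'_j\text{ or }q_j=*\}$. For any third point $q''$,
\begin{equation}\label{eq:tri}
D(q,q')\subseteq D(q,q'')\cup D(q',q'').
\end{equation}
For $x\in[K]^M$ we have $\Var\,g(x)=1$ and $\Var\,h(x)=\sum_{|u|\le d}n_u\le(MK)^d=1/\eta$.

\paragraph{Property (a).}
Let $\omega=(1-p)^{M-s}$. The quantity $\sum_{u\supseteq R}\mu_S(u)\|Z_u\|_2^2/n_u$ has mean $\mu_S(R\subseteq U)$ and variance at most $2\sum_u\mu_S(u)^2\le2\omega$. It is the score of $R$ for $g$ when $|R|=s$, and it is $\|g\|_2^2$ when $R=\emptyset$. By Chebyshev's inequality and a union bound, all these quantities are within $M^{-2}$ of their means with probability $1-o(1)$.

The variable $\|g\|_4^4$ has mean $3$. For standard normals with correlation $t$, the fourth powers have covariance $72t^2+24t^4\le96t^2$. For two independent uniform points of $[K]^M$, the $z_j$ in \eqref{eq:cov} are independent with mean $0$ and variance $1/(K-1)$. Therefore
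\[
\Var\big(\|g\|_4^4\big)\le96\sum_u\mu_S(u)^2/n_u\le96\,\omega .
\]
Also $\E\|\eta h\|_4^4\le3\eta^2$. With probability $1-o(1)$ we thus have $\|g\|_4^4\le3.5$ and $\|\eta h\|_4\le M^{-2}$.

For large $M$, the triangle inequality now gives $\|f\|_2\le1$ and $\|f\|_4^4\le4$. By \eqref{eq:anova}, each score is the squared norm of an orthogonal projection. The scores of $f$ and $g$ therefore differ by at most $C/M$.

\paragraph{Property (b).}
Each $f(x)$ is centered with variance at most $2$. Hence $\bbP_0(\max_x|f(x)|>\rho)\le2K^Me^{-\rho^2/4}\to0$. Every $W_q$ is an average of values of $f$, which proves the deviation bound.

Now take distinct points $q^1,\dots,q^m$ with $m\le Q$ and a unit vector $c$, relabeled so that $c_1^2\ge1/Q$. In coordinate $j$ these points use at most $Q=K/2$ symbols of $[K]$. Define $\phi_j(a)=\ind(a\ne q^1_j)$ on the used symbols. On the unused symbols let $\phi_j$ be the constant that makes its mean over $[K]$ equal to $\ind(q^1_j\ne*)$. At least half of the symbols are unused, so $|\phi_j|\le2$. By construction,
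\[
\phi_j(q^i_j)=\ind(q^i_j\ne q^1_j)\quad\text{for every }i,\text{ whether or not }q^i_j\text{ is a star.}
\]
Apply Lemma \ref{lem:interp} to these indicator vectors for $i\ge2$, and put $\Phi(x)=P(\phi_1(x_1),\dots,\phi_M(x_M))$. Since $P$ is multilinear, it commutes with averaging over a coordinate. Thus $\Phi(q^i)=\ind(i=1)$.

Moreover, $\|\Phi\|_2\le(2M+1)^d$, and $\Phi$ lies in $\bigoplus_{|u|\le d}\mathcal H_u$, in which $h$ is a standard Gaussian vector. The variance of a linear functional of $h$ is the squared norm of that functional on this space. As $g$ and $h$ are independent,
\[
\Var\Big(\sum_ic_iW_{q^i}\Big)\ \ge\ \eta^2\,\frac{\big(\sum_ic_i\Phi(q^i)\big)^2}{\|\Phi\|_2^2}\ \ge\ \lambda .
\]

\paragraph{Property (c).}
Two test inputs differ in a $\mathrm{Binomial}(M,1-1/K)$ number of coordinates. Both $L$ and $\log N$ are $o(M)$. With probability $1-o(1)$, every two test inputs therefore differ in more than $2L$ coordinates. We work on this event.

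We construct $\cG$ so that any two points $q,q'$ that are read, possibly equal, satisfy
\begin{equation}\label{eq:cover}
|D(q,q')|\le L\quad\Longrightarrow\quad D(q,q')\subseteq G\cup G'\ \text{ for some }G,G'\in\cG .
\end{equation}
This suffices. If every $G\in\cG$ has $|G\cap S|\le k$, then each $D(q,q')$ either has more than $L$ elements or has at most $2k=r$ elements in $S$. Lemma \ref{lem:plant} and \eqref{eq:cov} then give (c), because all means are zero and the law of $h$ does not depend on $\mu$.

Each point read is a starred test input or one of at most $B$ chosen points. There are three cases.

\emph{Two test points.} Suppose they are starred on $T$ and $T'$. If $|D(q,q')|\le L$, they come from the same test input, and $D(q,q')=T\cup T'$. Put into $\cG$ the empty set and every queried set of size at most $L$. This uses at most $B+1$ sets.

\emph{A chosen point and a test point.} If $q$ is chosen and $q'$ is $X^{(i)}$ starred on $T$, then $D(q,q')=D(q,X^{(i)})\cup T$. By \eqref{eq:tri}, at most one $i$ has $|D(q,X^{(i)})|\le L$. Add that set to $\cG$ when it exists. This uses at most $B$ sets.

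\emph{Two chosen points.} We use the ball-growing argument of \cite{awerbuch}. Only chosen points with at most $L$ stars matter. Form a graph on them, joining $q$ and $q'$ when $|D(q,q')|\le L$. Pick a vertex $q^\circ$, and let $V_t$ be its ball of radius $t$ in the current graph. Take the least $t\ge0$ with $|V_{t+1}|\le2|V_t|$, so that $t\le\log_2B$. Add $D(q,q^\circ)$ to $\cG$ for every $q\in V_{t+1}$. Delete $V_t$, and repeat until the graph is empty.

This adds at most $2B$ sets. By \eqref{eq:tri}, each has size at most $(1+\log_2B)L\le C\ell^4$. Suppose $q,q'$ are equal or adjacent. When the first of them is deleted, both lie in the current $V_{t+1}$. Then \eqref{eq:tri} with $q''=q^\circ$ gives \eqref{eq:cover}.

In total $|\cG|\le4B+1\le5B$. This completes the proof of Theorem \ref{thm:lower}.\qed

\section{Theory for the Search Algorithms}\label{app:upper}

Let the random set $U$ equal $u$ with probability $\sigma_u^2$ for each $u\ne\emptyset$, and let it be empty otherwise. By \eqref{eq:anova}, $w(R)=\bbP(R\subseteq U)$ for every $R$. In particular, $w$ does not increase as $R$ grows. We may assume $\theta>0$. Let $S^*$ be an $s$-set with $w(S^*)=\theta$.

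The next lemma is the convexity argument of \cite{kst}. We combine it with a greedy choice of disjoint sets, as in the sunflower lemma \cite{erdos}.

\begin{lemma}[Combining extensions]\label{lem:ext}
Let $a=w(A)$, $0<b\le a$, $\tau\ge0$ and $1\le t\le s$. Suppose $w(A\cup P_i)\ge b-2\tau$ for $i=1,\dots,n$. Then there are distinct $i_1,\dots,i_t$ with
\[
w(A\cup P_{i_1}\cup\dots\cup P_{i_t})\ \ge\ a(b/a)^t-2s\tau-s^2/n .
\]
\end{lemma}

\begin{proof}
Let $F$ be the fraction of indices $i$ with $P_i\subseteq U$. The average of the left side over all $n^t$ tuples is $a\,\E[F^t\mid A\subseteq U]$. By Jensen's inequality this is at least $a(\max(b-2\tau,0)/a)^t$. The map $x\mapsto a(x/a)^t$ is $t$-Lipschitz on $[0,a]$, so the average is at least $a(b/a)^t-2t\tau$. Tuples with a repeated index contribute at most $t^2/n$ to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
A chain of recursive calls has length at most $s$ and uses step 5 at most $k-1$ times. There are thus at most $(s+1)(2n)^sM^{k-1}$ calls. Each requires at most $M+n^s$ scores, and each score requires at most $2^s$ queries. This gives the bound on the cost.

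Write $S^*=\{j_1,\dots,j_s\}$, $A_i=\{j_1,\dots,j_i\}$ and $w_i=w(A_i)$. Then $1=w_0\ge\dots\ge w_s=\theta$. If $j_i\notin H_{A_{i-1}}$ for at most $k-1$ indices $i$, then $S^*$ is a candidate and we are done.

Otherwise let $I$ consist of the first $k$ such indices. For $i\in I$, the set $A_{i-1}$ is visited, and every $j\in H_{A_{i-1}}$ has $w(A_{i-1}\cup\{j\})\ge w_i$. Apply Lemma \ref{lem:ext} to these singletons with $\tau=0$ and $t=t_i:=s-i+1$. Some candidate then has score at least $v-s^2/n$, where
\[
v=\max_{i\in I}\ w_{i-1}(w_i/w_{i-1})^{t_i}.
\]
It remains to show $v\ge\theta^{s/k}$. This is clear if $v\ge\theta$. Otherwise the numbers $x_i=\log(w_i/v)$ are positive and nonincreasing. For $i\in I$, the definition of $v$ gives $x_{i-1}+t_i(x_i-x_{i-1})\le0$, or $x_i\le(1-1/t_i)x_{i-1}$. The $t_i$ are $k$ distinct integers in $[1,s]$, so
\[
x_s\ \le\ x_0\prod_{t=s-k+1}^{s}\Big(1-\frac1t\Big)=\Big(1-\frac ks\Big)x_0 .
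\]
Substituting $x_s=\log(\theta/v)$ and $x_0=\log(1/v)$ gives $v\ge\theta^{s/k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pred}]
The two rounds make at most $(M+1)^k+(M^k+1)2^{k(n+1)}$ queries.

\emph{Accuracy of the estimates.} Put $\tau=\varepsilon/(4s+4)$. Conditional expectation contracts $L^4$, so $\|\partial_Af\|_4\le2^s\|f\|_4$ when $|A|\le s$. For $|A|,|A'|\le s$, the product in \eqref{eq:bilinear} therefore has variance at most $4\cdot16^s$.

Split the sample into blocks of size $\lceil16^{s+1}/\tau^2\rceil$, discarding any remainder. Let $\hat w(A,A')$ be the median of the block means. By Chebyshev's inequality, each block mean has error above $\tau$ with probability at most $1/4$. Hoeffding's inequality and a union bound over at most $(M+1)^{2s}$ pairs now apply. They show that all estimates are within $\tau$ of their targets with probability at least $1-\alpha$, once $N\ge C_{s,\varepsilon}\log(M/\alpha)$. We work on this event. The output then has score within $2\tau$ of the best candidate.

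\emph{Existence of a good candidate.} Let $t=\lceil s/k\rceil\ge2$ and $\zeta=2s\tau+s^2/n$. Since $\zeta+2\tau\le\varepsilon$, it suffices to find a candidate of score at least $\theta^{t/2}-\zeta$. If $S^*$ is a candidate, we are done.

Otherwise there are a $k$-set $A\subseteq S^*\setminus H_\emptyset$ and a $k$-set $P\subseteq S^*\setminus(A\cup H_A)$. Put $a=w(A)\ge\theta$.

The set $A$ was available at every greedy step that built $H_\emptyset$. Each set chosen there thus has score at least $a-2\tau$. By Lemma \ref{lem:ext}, some $t$ of them have a union of score at least $a^t-\zeta$.

Likewise, $P$ was available at every step that built $H_A$. Each set $P_i$ chosen there thus has $w(A\cup P_i)\ge\theta-2\tau$. By Lemma \ref{lem:ext}, the union of $A$ with some $t-1$ of them has score at least $\theta^{t-1}a^{2-t}-\zeta$.

Both unions have $tk\ge s$ elements. Any $s$-subset of either is a candidate with at least the same score. If $a\ge\sqrt\theta$, then $a^t\ge\theta^{t/2}$. If $a<\sqrt\theta$, then $\theta^{t-1}a^{2-t}\ge\theta^{t/2}$.
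\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:best}]
For the upper bounds, take $k=s$ in Theorem \ref{thm:error} and $k=\lceil s/2\rceil$ in Theorem \ref{thm:pred}. For the lower bounds, apply Theorem \ref{thm:lower} with $p=1/s$. Use $k=s-1$ for error queries and $k=\lceil s/2\rceil-1$ for prediction queries. In both cases $r\le s-1$, so $p^r-p^s\ge(s-1)s^{-s}>\varepsilon$. Every method with $B\le M^{k+1}/\log^{4k+5}M$ therefore fails for large $M$.
\end{proof}

\section{Theory for Dependent Features}

\begin{proof}[Proof of Proposition \ref{prop:dep}]
Declare every set of size less than $s$ \emph{active}, and every set of size greater than $s$ inactive. In the reference model $\bbP_0$, all $s$-sets are active if $s$ is odd, and none is active if $s$ is even. The model $\bbP_S$ reverses the status of $S$ alone. In every model, subsets of active sets are active.

\emph{The distribution.} Fix an even $K\ge2MN^2/\varepsilon$. For each $|R|\le s$ and $j\notin R$, independently draw a uniformly random balanced map $\phi_{j,R}:[K]\to\{-1,1\}$. These maps are shared by all observations.

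To generate an observation, draw a uniform sign $Y$. Then, independently for each $R$, draw uniform signs $(\beta_{j,R})_{j\notin R}$. If $R$ is active, condition their product to equal $Y$. Draw $x_{j,R}$ uniformly from $\phi_{j,R}^{-1}(\beta_{j,R})$. Feature $j$ is the tuple $(x_{j,R})_R$, coded as a real number.

\emph{The scores.} If $T$ is active, then $\prod_{j\notin T}\phi_{j,T}(x_{j,T})$ equals $Y$. We use this product as the version of $f^{-T}$. If $T$ is inactive, no active $R$ contains $T$. Removing $T$ then removes a sign from every constrained product. The remaining symbols are i.i.d.\ uniform and independent of $Y$, so $f^{-T}=0$.

Taking $|T|=s+1$ proves the claim of independence. Also $\Delta_T=\ind(T\text{ inactive})$, and so $\il_R=(-1)^{s+1}\ind(R\text{ inactive})$ for $|R|=s$. Under $\bbP_S$, the set $S$ therefore outscores every other $s$-set by $1$.

\emph{The search.} Compare the joint law of the sample and the maps $(\phi_{j,R})_{R\ne S}$ under $\bbP_S$ and $\bbP_0$. Everything other than the symbols $x_{j,S}$ has the same law in both. Condition on all of it and on the signs $\beta_{j,S}$.

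For each $j\notin S$, the $N$ values of $x_{j,S}$ now have a law that is invariant under permutations of $[K]$. They contain a repeat with probability at most $N^2/K$. Their law is thus within total variation $N^2/K$ of the uniform law on tuples of distinct symbols. These tuples are conditionally independent over $j$. Hence the two joint laws are within total variation $2MN^2/K\le\varepsilon$.

Couple them to agree with probability at least $1-\varepsilon$. When they agree, the two runs coincide until $S$ is queried. Therefore
\[
\bbP_S(\hat S=S)\le\bbP_0(S\text{ is queried or returned})+\varepsilon .
\]
The probabilities on the right sum to at most $B+1$ over all $S$. Some $S$, together with some fixed choice of the maps, thus satisfies the stated bound.
\end{proof}

\end{document}
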